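\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar F}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\setlist[enumerate]{itemsep=0cm,label=(\roman*)}

\begin{document}
\title{On the Uniqueness of Pure, Mixed and Correlated Equilibria in Cournot Competition with Demand Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Cournot competition with linear demand, non-negative prices and a random demand intercept that has a density and a finite mean. For identical firms, \citet{LM20} obtain a unique symmetric pure equilibrium from decreasing mean residual demand (DMRD) or an increasing generalized failure rate (IGFR). We replace these conditions by an exact one. Let $g$ be the generalized failure rate and $\eta$ the absolute elasticity of the expected price. The symmetric pure equilibrium is unique for every number $n\ge2$ of identical firms and every positive constant marginal cost if and only if $g\le\max\{3,\fl\eta+2\}$ almost everywhere, with equality on no interval. It is then the only correlated equilibrium, and this persists for any common convex, strictly increasing cost. When the firms have different costs of this kind, a condition implied by both DMRD and IGFR gives uniqueness among all mixed Nash equilibria. Finally, for decreasing hazard rates, the constant in the density restriction of \citet{Lag06} cannot be increased.
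\end{abstract}
\noindent{\small\textbf{JEL Classification:} C72, D43}

\section{Introduction}
In the Cournot model of \citet{Lag06}, firms choose quantities before they learn the intercept of a linear inverse demand. Since prices cannot be negative, the expected price is convex in total output and there may be several equilibria. Lagerl\"of excludes this for monotone and bathtub-shaped hazard rates, subject to a bound on the density at zero. \citet{LM20} dispense with that bound for DMRD and IGFR distributions. Both papers give sufficient conditions only, and both concern pure strategies of identical firms.

Work on general demand functions yields more. The DMRD and IGFR classes lie inside the class with decreasing generalized mean residual demand (DGMRD). Expressed through the expected price, DGMRD is the concave integrated price flexibility under which \citet{MQ13} prove uniqueness of the pure equilibrium for heterogeneous convex costs. \citet{Ew14} treats biconcave demand. \citet{Qu08} studies necessary and sufficient conditions within classes of oligopolies, and his demi-concavity condition is developed in \citet{MQ18}. In view of these results, we claim no novelty for uniqueness in pure strategies under DGMRD. Uniqueness of the correlated equilibrium was shown for linear Cournot markets by \citet{Liu96}, with an extension by \citet{Yi97}, and for several classes of concave games by \citet{Ne97}, \citet{Ui08} and \citet{HM15}. Profits in the present model are not concave.

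Our first result, Theorem~\ref{thm:main}, determines all distributions for which identical firms have a unique symmetric equilibrium at every $n\ge2$ and every positive constant marginal cost. In the notation of the abstract, DGMRD reads $g\le\eta+1$, whereas the exact bound is the staircase $\max\{3,\fl\eta+2\}$. Necessity requires an argument, because a root of the first order condition need not be an equilibrium. The theorem also shows that these distributions leave no other correlated equilibrium. Some of them admit several pure equilibria once costs differ, so no theorem that allows all convex, strictly increasing costs can cover the whole class.

Our second result, Theorem~\ref{thm:mixed}, lets each firm have its own convex, strictly increasing cost. Under a condition strictly weaker than DGMRD, there is exactly one Nash equilibrium in mixed strategies, and it is pure. We also prove a necessary condition of the same form, although a gap remains between the two. To our knowledge, the staircase characterization and the statements on correlated and mixed equilibria are new, the latter even for DMRD and IGFR distributions. Lastly, Theorem~\ref{thm:density} shows that Lagerl\"of's density bound is sharp for decreasing hazard rates.

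\subsection{Outline}
Section~\ref{sub:model} sets up the game. Section~\ref{sub:prob} introduces the classes of distributions and compares them. Section~\ref{sec:results} contains the three theorems and their proofs.

\section{Model and Definitions}
\subsection{Cournot Model}\label{sub:model}
Firms $i=1,\dots,n$ choose outputs $x_i\ge0$, with total $x=\sum_ix_i$, and sell at the price $(\alpha-x)_+$. Throughout, the intercept $\alpha\ge0$ has distribution function $F$, density $f$ and finite mean. Put $\F=1-F$ and $H=\sup\{x:\F(x)>0\}\le\infty$. The density need not be continuous and the support need not be an interval. The expected price
\[P(x):=\ex(\alpha-x)_+=\int_x^\infty\F(u)\,du\]
is continuously differentiable, is positive exactly on $[0,H)$, and tends to $0$. Firm $i$ maximizes
\[\pi_i(x_i;x_{-i})=x_iP(x)-C_i(x_i).\]
A \emph{cost function} is a convex, strictly increasing map $C_i:[0,\infty)\to\mathbb R$. The firms are \emph{identical} if they have the same cost function. The model of \citet{Lag06} has $C_i(x_i)=cx_i$ with $c<\ex\alpha$. For $c\ge\ex\alpha$ nobody produces, and the case $c=0$ is discussed in Remark~\ref{rem:zero}.

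A \emph{correlated equilibrium} is the law of a random output vector $(X_1,\dots,X_n)$ such that
\[\ex\,\pi_i(\zeta(X_i);X_{-i})\le\ex\,\pi_i(X_i;X_{-i})\]
for every $i$ and every measurable $\zeta:[0,\infty)\to[0,\infty)$. We write $X=\sum_iX_i$. Mixed Nash equilibria are the correlated equilibria with independent coordinates, and pure Nash equilibria are the point masses among them.

Since $P\to0$ and costs grow at least linearly, there is a $B$ such that every output above $B$ is strictly dominated by $0$. Hence payoffs are bounded above and all correlated equilibria are supported in $[0,B]^n$. A game with compact strategy intervals and continuous payoffs has a mixed Nash equilibrium \citep{Gl52}, so our game has one.

\subsection{Probabilistic Notions}\label{sub:prob}
On $[0,H)$, let $h=f/\F$ be the \emph{hazard rate}, $g(x)=xh(x)$ the \emph{generalized failure rate}, and $m=P/\F$ the \emph{mean residual demand}. The absolute elasticity of the expected price is
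\[\eta(x):=-xP'(x)/P(x)=x/m(x).\]
The distribution is DMRD if $m$ is non-increasing, IGFR if $g$ is non-decreasing, and DGMRD if $\eta$ is non-decreasing. The function $m$ is locally absolutely continuous, and almost everywhere (a.e.)
\begin{equation}\label{eq:m}m'=hm-1=g/\eta-1.\end{equation}
Thus DGMRD is equivalent to $\eta m'\le1$ a.e., that is, to $g\le\eta+1$ a.e.

When $n$ firms share the total $x$ equally, each has marginal revenue $G_n(x):=P(x)-x\F(x)/n$. On $[0,H)$ we have
\begin{equation}\label{eq:G}G_n=P\cdot(1-\eta/n),\qquad nG_n'=\F\cdot(g-n-1)\ \text{ a.e.}\end{equation}
Call a continuous function $D$ on a half-line $[K,\infty)$ \emph{falling} if it is strictly decreasing on every interval on which it is positive. Such a function cannot become positive after a zero, so
\begin{equation}\label{eq:falling}K\le u<u'\ \text{ and }\ D(u')>0\quad\Longrightarrow\quad D(u)>D(u').\end{equation}
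We say that $F$ is \emph{$n$-regular} if $G_n$ is falling on $[0,\infty)$.

Finally, for an integer $j\ge0$ and $\theta\in[0,1)$, let
\[\sigma(j+\theta):=j+\frac{\theta}{2-\theta}.\]
The function $\sigma$ is continuous and increasing, and $\fl u\le\sigma(u)\le u$, strictly unless $u$ is an integer. We call $F$ \emph{weakly DGMRD} if, for almost every $x\in(0,H)$,
\begin{equation}\label{eq:weak}\sigma(\eta(x))\,m'(x)\le1,\quad\text{with strict inequality if }\eta(x)<1.\end{equation}

\subsubsection{Relations between the families}
Part (ii) below is a demi-concavity property in the spirit of \citet{MQ18}.

\begin{lemma}\label{lem:families}\leavevmode
\begin{enumerate}
\item DMRD and IGFR distributions are DGMRD, and DGMRD distributions are weakly DGMRD.
\item If $F$ is weakly DGMRD, then $D(u)=kP(u)-(u-K)\F(u)$ is falling on $[K,\infty)$ for every integer $k\ge1$ and every $K\ge0$. In particular, $F$ is $n$-regular for all $n\ge1$.
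\item If $\fl g$ is non-decreasing, then $F$ is $n$-regular for all $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The claim for DMRD is immediate. The claim for IGFR is due to \citet{Be98}; see also \citet[Lemma 2.1]{LM20}. The last claim holds because $\sigma(\eta)\le\eta$, strictly for $0<\eta<1$.

(ii) We have $D'=\F\cdot((u-K)h-k-1)$ a.e., and $D(u)>0$ means that $u<H$ and $u-K<km(u)$. It suffices to show $(u-K)h<k+1$ at almost all such points. If $\eta\ge k$, then $m'\le1/k$, so $h\le(k+1)/(km)$ by \eqref{eq:m}, and the inequality follows. Now let $\eta=j+\theta<k$, with $j=\fl\eta$. By \eqref{eq:m} and \eqref{eq:weak},
\[g\le\eta+\eta/\sigma(\eta)\le\eta+2-\theta=j+2\le k+1,\]
where the second step uses $(2-\theta)\sigma(\eta)=(2-\theta)j+\theta\ge\eta$. The first inequality is strict if $j=0$, and the second if $j\ge1$. Hence $(u-K)h\le g<k+1$.

(iii) By \eqref{eq:G}, $G_n$ decreases strictly up to some $x_0\le H$ and is non-decreasing afterwards. Since $G_n\le P\to0$, it is non-positive after $x_0$.
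\end{proof}

\begin{example}\label{ex:pareto}
For $a>b>1$, let $\F(x)$ equal $1$ on $[0,1]$, $x^{-a}$ on $[1,2]$, and $2^{b-a}x^{-b}$ on $[2,\infty)$. Then $g$ takes the successive values $0,a,b$. From $1/\eta(x)=\int_1^\infty\F(xu)/\F(x)\,du$ we get $b-1<\eta<a-1$ on $[1,2)$ and $\eta=b-1$ on $[2,\infty)$. So $F$ is not DGMRD. Its hazard rate is neither monotone nor bathtub-shaped (first decreasing, then increasing).
\begin{enumerate}
\item For $(a,b)=(13/5,5/2)$, $F$ is weakly DGMRD. Indeed, $m'=-1$ on $(0,1)$, and for $3/2\le\eta<2$ condition \eqref{eq:weak} reads $g\le\eta(5-\eta)/2$, where the right side is at least $21/8$.
\item For $(a,b)=(7/2,3)$, $\fl g$ is non-decreasing, so $F$ is $n$-regular for all $n$. However, $\fl\eta\,m'\to3/2$ as $x\uparrow2$, so $F$ is not weakly DGMRD.
\end{enumerate}
\end{example}

\section{Necessary and Sufficient Conditions}\label{sec:results}
For positive marginal cost, the earlier results on this model read as follows.

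\begin{theorem}[\citealp{Lag06,LM20}]\label{thm:old}
Identical firms with constant marginal cost $c\in(0,\ex\alpha)$ have a unique symmetric pure Nash equilibrium if (i) $f(0)(\ex\alpha-c)<1$ and $h$ is monotone or bathtub-shaped, or (ii) $F$ is DMRD or IGFR.
\end{theorem}

\subsection{Identical Firms}
The hypothesis in part (ii) involves neither $n$ nor $c$. Our main theorem finds the weakest hypothesis of this kind. The choice $n_0=2$ covers all oligopolies.

\begin{theorem}\label{thm:main}
For each integer $n_0\ge2$, the following are equivalent.
\begin{enumerate}
\item For all $n\ge n_0$ and $c\in(0,\ex\alpha)$, the game of $n$ firms with constant marginal cost $c$ has exactly one symmetric pure Nash equilibrium.
\item For all $n\ge n_0$ and every common cost function, the game of $n$ firms has exactly one correlated equilibrium, and it is a symmetric pure Nash equilibrium.
\item $F$ is $n$-regular for all $n\ge n_0$.
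\item Almost everywhere on $(0,H)$,
\[g(x)\le\max\{n_0+1,\ \fl{\eta(x)}+2\},\]
and there is no non-empty open interval on which equality holds a.e.
\end{enumerate}
\end{theorem}

We prepare the proof with two lemmas, each for a single $n\ge1$. The first uses small deviations towards a fixed profile, a device of \citet{Ne97} and \citet{Ui08}. Symmetry takes the place of their concavity assumptions.

\begin{lemma}\label{lem:correlated}
Suppose that $n$ identical firms have the cost function $C$, and that either $F$ is $n$-regular, or $C(u)=cu$ with $c\in(0,\ex\alpha)$ and $G_n(x)=c$ has only one root. Then there is exactly one correlated equilibrium, and it is a symmetric pure Nash equilibrium.
\end{lemma}
\begin{proof}
Let $z$ maximize $\int_0^zG_n(nu)\,du-C(z)$ over $z\ge0$. A maximizer exists because $G_n\le P\to0$. Put $\gamma=G_n(nz)$. The first order condition and the convexity of $C$ give
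\[C(u)\ge C(z)+\gamma(u-z)\quad\text{for all }u\ge0.\]
Moreover $\gamma>0$: it equals $\ex\alpha$ if $z=0$, and is at least $(C(z)-C(0))/z$ otherwise. In particular $nz<H$. Under either hypothesis,
\begin{equation}\label{eq:cross}(x-nz)(G_n(x)-\gamma)<0\quad\text{for }x\ne nz.\end{equation}
In the first case this follows from \eqref{eq:falling}. In the second, $\gamma=c$, and $G_n-c$ is positive at $0$ and eventually negative.

Take a correlated equilibrium and let firm $i$ deviate to $X_i+s(z-X_i)$, where $0<s<1$. By convexity, its cost changes by at most $s(C(z)-C(X_i))\le s\gamma(z-X_i)$. Divide the equilibrium inequality by $s$ and let $s\downarrow0$. Bounded convergence yields
\[\ex\big[(X_i-z)\big(P(X)-X_i\F(X)-\gamma\big)\big]\ge0.\]
We sum over $i$ and use $\sum_i(X_i-z)X_i=(X-nz)X/n+\sum_i(X_i-X/n)^2$ to obtain
\begin{equation}\label{eq:sum}\ex\Big[(X-nz)(G_n(X)-\gamma)-\F(X)\sum_i(X_i-X/n)^2\Big]\ge0.\end{equation}
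By \eqref{eq:cross}, both terms are non-positive, so both vanish almost surely. The first gives $X=nz$, and the second then gives $X_i=z$ for all $i$. A mixed Nash equilibrium exists, so this profile is an equilibrium.
\end{proof}

The second lemma produces equilibria. It rests on the ordinal potential $x_1\cdots x_n(P(x)-c)$ of \citet{MS96}. Put
\[V_c(x):=x^n(P(x)-c),\qquad\tau_n:=\inf\{x\ge0:G_n(x)\le0\}\in(0,H],\]
with $\inf\emptyset=\infty$, and note that $V_c'(x)=nx^{n-1}(G_n(x)-c)$.

\begin{lemma}\label{lem:potential}
Consider $n$ firms with constant marginal cost $c\ge0$.
\begin{enumerate}
\item Let $V_c(w)>0$ and let each firm produce $w/n$. No firm gains from a deviation that leads to a total $u$ with $V_c(u)\le V_c(w)$.
\item Suppose that the symmetric pure equilibrium is unique for every $c\in(0,\ex\alpha)$. Then $G_n$ is strictly decreasing on $[0,\tau_n)$. For every such $c$, the equilibrium total maximizes $V_c$ and lies in $(0,\tau_n)$.
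\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $y$ be the output of the deviator. We may assume $P(u)>c$. The inequality of arithmetic and geometric means gives $y(w/n)^{n-1}\le(u/n)^n$. Hence
\[y(P(u)-c)(w/n)^{n-1}\le n^{-n}V_c(u)\le n^{-n}V_c(w)=(w/n)^n(P(w)-c).\]

(ii) For $c\in(0,\ex\alpha)$, the function $V_c$ attains a positive maximum in $(0,P^{-1}(c))$. By (i), each maximizer is the total of a symmetric equilibrium. So the maximizer $w(c)$ is unique, and it is continuous in $c$ by the maximum theorem. Since $G_n(w(c))=c$, the map $w$ is injective. Also $w(c)\to0$ as $c\uparrow\ex\alpha$. Thus $w$ is a decreasing bijection from $(0,\ex\alpha)$ onto some interval $(0,\tau)$, with inverse $G_n$. This forces $\tau=\tau_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:correlated} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is clear.

\emph{(i)$\Rightarrow$(iii).} Suppose that $F$ is not $n$-regular for some $n\ge n_0$. By Lemma~\ref{lem:potential}(ii), there is a $y\in(\tau_n,H)$ with $G_n(y)>0$. As $\eta$ is bounded on $[0,y]$, we have $\tau_k>y$ for large $k$. As $G_k(y)$ increases with $k$, we may replace $n$ by the largest index with $\tau_n<y$. Then $y\le\tau_{n+1}$. Lemma~\ref{lem:potential}(ii) for $n+1$ firms and \eqref{eq:G} give
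\[g\le n+2\le2n\quad\text{a.e.\ on }(0,y).\]
Put $s=(n-1)y/n$ and $D(u)=P(u)-(u-s)\F(u)$. On $[s,y]$ we have $1-s/u\le1/n$, so $D'=\F\cdot((1-s/u)g-2)\le0$ a.e. Therefore $D\ge D(y)=G_n(y)$ on $[s,y]$.

Choose $c\in(0,G_n(y))$, so that $c<\ex\alpha$ and $V_c(y)>0$. Let $w$ maximize $V_c$ on $[y,\infty)$, and let each firm produce $w/n$. By Lemma~\ref{lem:potential}(i), no deviation to a total $u\ge y$ is profitable. A total below $y$ is feasible only if the rivals' output $s'=(n-1)w/n\ge s$ is below $y$. In that case the deviator's profit $(u-s')(P(u)-c)$ has derivative
\[D(u)+(s'-s)\F(u)-c\ge G_n(y)-c>0\quad\text{on }[s',y],\]
so every total below $y$ is worse than $y$. Hence $w>\tau_n$ is the total of a symmetric equilibrium, contrary to Lemma~\ref{lem:potential}(ii).

\emph{(iii)$\Leftrightarrow$(iv).} Let $\nu(x)=\max\{n_0,\fl{\eta(x)}+1\}$ on $(0,H)$, so that the bound in (iv) is $g\le\nu+1$. For $n\ge n_0$, the set $\{\nu\le n\}$ equals the open set $\{G_n>0\}$. By \eqref{eq:G}, $F$ is $n$-regular if and only if $g\le n+1$ a.e.\ on this set, and equality does not hold a.e.\ on any open subinterval. This shows that (iv) implies (iii), and that (iii) implies $g\le\nu+1$ a.e. Finally, suppose that $g=\nu+1$ a.e.\ on an open interval $I$, and let $n$ be the least value of $\nu$ on $I$. Then $g=n+1$ a.e.\ on the non-empty open set $I\cap\{\nu\le n\}$, so $F$ is not $n$-regular.
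\end{proof}

Lemmas~\ref{lem:families} and~\ref{lem:correlated} give the following direct strengthening of Theorem~\ref{thm:old}(ii). In particular, only the integer part of the generalized failure rate has to be monotone.

\begin{corollary}
If $F$ is weakly DGMRD, or if $\fl g$ is non-decreasing, then any $n\ge1$ identical firms with a convex, strictly increasing cost have exactly one correlated equilibrium.
\end{corollary}

\begin{remark}\label{rem:zero}
\citet{LM20} also allow $c=0$, but IGFR alone does not suffice there. The tail $\F(x)=\min\{1,x^{-n-1}\}$ is IGFR, and every $x\ge1$ maximizes $V_0$. By Lemma~\ref{lem:potential}(i), there is a continuum of equilibria.

Our argument does cover $c=0$ if, as under DMRD, $G_n$ is positive on $[0,x^*)$ and negative on $(x^*,H)$ for some $x^*<H$. Then $x^*$ maximizes $V_0$ and is an equilibrium total. The functions $xP(x)$ and $x^2\F(x)\le2xP(x/2)$ are bounded, so dominated convergence gives \eqref{eq:sum} with $nz=x^*$ and $\gamma=0$. Hence, in every correlated equilibrium, almost surely either all firms produce $x^*/n$ or $P(X)=0$.
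\end{remark}

\subsection{Heterogeneous Firms}
Recall that DGMRD means $\eta m'\le1$. When costs differ, the factor $\eta$ can be lowered to $\sigma(\eta)$, but for $\eta\ge2$ the bound $\fl\eta\,m'\le1$ is unavoidable.

\begin{theorem}\label{thm:mixed}\leavevmode
\begin{enumerate}
\item Let $F$ be weakly DGMRD, for instance DMRD or IGFR. For every $n\ge1$ and all convex, strictly increasing costs $C_1,\dots,C_n$, there is exactly one mixed Nash equilibrium, and it is pure.
\item If the pure Nash equilibrium is unique for every $n$ and all such costs, then $\fl\eta\,m'\le1$ a.e.\ on $\{\eta\ge2\}$.
\end{enumerate}
\end{theorem}

The difficulty in (i) is that a firm with randomizing rivals faces a mixture of shifts of $P$, which need not inherit the shape of $P$. We therefore combine the first order conditions of all firms, using two elementary inequalities.

\begin{lemma}\label{lem:algebra}\leavevmode
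\begin{enumerate}
\item If $N\ge2$ and $L_1,\dots,L_N\in(0,1)$, then $\sum_i\sigma(L_i)<\sigma(\sum_iL_i)$.
\item Let $q(u)=u+\kappa u^2$ with $\kappa>0$. For $u,y,z\ge0$, put $A=(q(u)-q(z))(q(y)-q(u))/q'(u)$. Then
\[A\le(q(y)-q(z))(u-z)\quad\text{and}\quad A\le(q(y)-q(z))(y-u),\]
and the first inequality is strict if $u\ne z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\sigma$ is strictly convex on $[0,1]$, with $\sigma(0)=0$ and $\sigma(u+1)=\sigma(u)+1$. For $a,b\in(0,1)$, spread the pair $(a,b)$ to $(0,a+b)$ or to $(a+b-1,1)$, whichever lies in $[0,1]^2$. This gives $\sigma(a)+\sigma(b)<\sigma(a+b)$. Adding integers shows that $\sigma$ is superadditive on $[0,\infty)$, and the claim follows.

(ii) Substituting $q=((q')^2-1)/(4\kappa)$ and $u-z=(q'(u)-q'(z))/(2\kappa)$ gives
\[(q(y)-q(z))(u-z)-A=(u-z)^2\,\frac{q'(y)^2+q'(u)^2+2q'(u)q'(z)}{4q'(u)}.\]
The second inequality follows from the first, because $A$ is symmetric in $y$ and $z$.
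\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(i)]
A mixed equilibrium exists. Steps 1--4 show that any such equilibrium $(X_1,\dots,X_n)$ is pure, and Step 5 shows that there is at most one pure equilibrium.

\emph{Step 1: the supports.} For $u\ge0$, put
\[P_i(u)=\ex P(u+X-X_i),\qquad\F_i(u)=\ex\F(u+X-X_i),\qquad R_i(u)=uP_i(u).\]
Then $R_i'=P_i-u\F_i$ is continuous, and every point of the compact support $\Sigma_i$ of $X_i$ maximizes $R_i-C_i$. At a positive $u\in\Sigma_i$, the one-sided derivatives of $C_i$ satisfy
\[0<C_i'(u-)\le R_i'(u)\le C_i'(u+).\]
So $P_i(u)>0$, and hence $\F_i(u)>0$. If $0$ also belonged to $\Sigma_i$, we would get $P_i(0)\le C_i'(0+)\le R_i'(u)<P_i(0)$. Thus $\Sigma_i=\{0\}$ or $\Sigma_i\subset(0,\infty)$. We discard the firms of the first kind and let $N$ be the number of the others.

For $u<u'$ in $\Sigma_i$, convexity gives $R_i'(u)\le R_i'(u')$ and $R_i(u')-R_i(u)=C_i(u')-C_i(u)\le R_i'(u')(u'-u)$. Therefore
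\[u'^2\F_i(u')=R_i(u')-u'R_i'(u')\le R_i(u)-uR_i'(u)=u^2\F_i(u).\]
So $\kappa_i(u):=R_i'(u)/(u^2\F_i(u))$ is positive, continuous and non-decreasing on $\Sigma_i$. Extend it to $[0,\infty)$, linearly across the gaps of $\Sigma_i$ and by constants beyond its endpoints. With $\mu_i(u)=u+\kappa_i(u)u^2$ we have $P_i=\mu_i\F_i$ on $\Sigma_i$. Set $m=0$ on $[H,\infty)$. By independence, every continuous $\varphi$ satisfies
\begin{equation}\label{eq:moment}\ex\big[\varphi(X_i)\,\F(X)\,\big(m(X)-\mu_i(X_i)\big)\big]=0.\end{equation}

If $N=0$, the equilibrium is pure. If $N=1$, then $R_i'=G_1$ is positive and non-decreasing on $\Sigma_i$, so $\Sigma_i$ is a point by Lemma~\ref{lem:families}(ii) and \eqref{eq:falling}. Assume now that $N\ge2$.

\emph{Step 2: a reference profile.} We claim that $\sum_i\mu_i^{-1}(m(Z))=Z$ for some $Z\in(0,H)$. Otherwise, by continuity from $0$, we would have $\sum_i\mu_i^{-1}(m(x))>x$ on all of $[0,H)$. With $\kappa=\min_i\kappa_i(0)>0$ we have $\mu_i^{-1}(m)\le\sqrt{m/\kappa}$, so $m(x)\ge\kappa x^2/N^2$. Then $1/m$ would be integrable near $H$. This is impossible, since $\int_0^xdu/m(u)=\log(P(0)/P(x))\to\infty$ as $x\uparrow H$.

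Fix such a $Z$ and define
\[t=m(Z),\qquad z_i=\mu_i^{-1}(t),\qquad q_i(u)=u+\kappa_i(z_i)u^2,\qquad\varphi_i(u)=\frac{q_i(u)-t}{q_i'(u)}.\]
Then $\sum_iz_i=Z$ and $q_i(z_i)=t$. The function $\varphi_i$ has the sign of $u-z_i$, and $\kappa_i$ is non-decreasing, so $\varphi_i\cdot(\mu_i-q_i)\ge0$. Hence \eqref{eq:moment} gives
\begin{equation}\label{eq:W}\ex\big[\F(X)\,W(X_1,\dots,X_N)\big]\ge0,\qquad W(x_1,\dots,x_N):=\sum_i\varphi_i(x_i)\big(m(x)-q_i(x_i)\big).\end{equation}

\emph{Step 3: single crossing.} On $[0,H)$, let $y_i(x)=q_i^{-1}(m(x))$ and $Y=\sum_iy_i$. These functions play the role of the backward replies of \citet{SY77}. They are locally absolutely continuous, and $Y(Z)=Z$. Put $L_i=y_i/m\in(0,1)$. Since $q_i'(y_i)=2m/y_i-1=1/\sigma(L_i)$,
\[Y'=m'\sum_i\sigma(L_i)\quad\text{a.e.}\]
At any zero of $Y(x)-x$ we have $\sum_iL_i=\eta$. By Lemma~\ref{lem:algebra}(i) and continuity, $\sum_i\sigma(L_i)<\sigma(\eta)$ in a neighbourhood of that zero. By \eqref{eq:weak}, $Y'<1$ a.e.\ there. So $Y(x)-x$ is strictly decreasing near each of its zeros, and consequently has only one. Thus
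\begin{equation}\label{eq:Y}(x-Z)(Y(x)-x)<0\quad\text{for }x\in[0,H),\ x\ne Z.\end{equation}

\emph{Step 4: purity.} Take a profile $(x_i)\ne(z_i)$ with total $x<H$. Apply Lemma~\ref{lem:algebra}(ii) to $q_i$ at $(u,y,z)=(x_i,y_i(x),z_i)$, and sum over $i$. This gives
\[W<(m(x)-t)(x-Z)\qquad\text{and}\qquad W\le(m(x)-t)(Y(x)-x).\]
If the first bound is positive, then the second is negative by \eqref{eq:Y}. So $W<0$ in every case. By \eqref{eq:W}, $\F(X)=0$ almost surely on the event $\{X_i\ne z_i\}$. By independence, $\ex[\F_i(X_i)\mathbf 1\{X_i\ne z_i\}]=0$. Since $\F_i>0$ on $\Sigma_i$, we conclude that $X_i=z_i$ almost surely.

\emph{Step 5: uniqueness.} Let $(x_i)\ne(x_i')$ be pure equilibria with totals $x\le x'$. The set $J=\{i:x_i<x_i'\}$ is non-empty, and for $i\in J$,
\begin{equation}\label{eq:two}P(x)-x_i\F(x)\le C_i'(x_i+)\le C_i'(x_i'-)\le P(x')-x_i'\F(x').\end{equation}
The right side is positive, so $\F(x')>0$, and \eqref{eq:two} excludes $x=x'$. Let $k=|J|$ and $K=\sum_{i\notin J}x_i'$. Then $\sum_{i\in J}x_i'=x'-K$ and $0\le\sum_{i\in J}x_i\le x-K$. With $D$ as in Lemma~\ref{lem:families}(ii), summing \eqref{eq:two} over $J$ gives $D(x)\le D(x')$ and $D(x')>0$. This contradicts \eqref{eq:falling}.
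\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(ii)]
Fix $K\in(0,H)$. The distribution $F_K$ with tail $\F(K+\cdot)/\F(K)$ has expected price $P(K+\cdot)/\F(K)$. We show that it satisfies Theorem~\ref{thm:main}(i) with $n_0=2$. After rescaling payoffs, this concerns $k\ge2$ firms with marginal cost $c\in(0,P(K))$ that face the price $P(K+\cdot)$. They have a symmetric equilibrium by Lemma~\ref{lem:potential}(i). Suppose that they have two, with individual outputs $0<a_1<a_2$.

Choose an integer $r$ with $\delta=K/r\le a_1$. In the original market, let the $k$ firms compete with $r$ small firms whose marginal cost is $c$ up to $\delta$ and $2\ex\alpha$ above it. For $a\in\{a_1,a_2\}$, let each of the $k$ firms produce $a$ and each small firm $\delta$, so that the total is $x=K+ka$. The $k$ firms play best replies, and in particular $P(x)\ge c$. A small firm does not gain by expanding, since marginal revenue is at most $\ex\alpha$. Nor does it gain by cutting its output by $d\le\delta$, since
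\[(1-d/\delta)(P(x-d)-c)\le(1-d/a)(P(x-d)-c)\le P(x)-c,\]
where the last step is the optimality of $a$. We obtain two pure equilibria, contrary to the hypothesis.

By Theorem~\ref{thm:main}, $F_K$ is $k$-regular for all $k\ge2$. By \eqref{eq:G}, $(x-K)h(x)\le k+1$ for almost every $x$ with $0<x-K<km(x)$. One null set serves all $k$ and all rational $K$. For $x$ outside it with $k=\fl{\eta(x)}\ge2$, let $K$ decrease to $x-km(x)\ge0$. Then $km(x)h(x)\le k+1$, which by \eqref{eq:m} is $km'(x)\le1$.
\end{proof}

\begin{remark}
In Example~\ref{ex:pareto}(ii), identical firms always have a unique correlated equilibrium, while Theorem~\ref{thm:mixed}(ii) and its proof give heterogeneous costs with two pure equilibria. The two settings therefore have different answers. Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:mixed} is not a characterization, and we leave open the exact condition for uniqueness in mixed strategies with heterogeneous costs.
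\end{remark}

\subsection{The Density Restriction}
\citet{Lag06} suggested that the restriction $f(0)(\ex\alpha-c)<1$ in Theorem~\ref{thm:old}(i) might be dispensable. \citet{LM20} confirm this for DMRD distributions, which include those with increasing hazard rate. For decreasing hazard rates the answer is negative, and the constant $1$ is optimal for each $n\ge2$.

\begin{theorem}\label{thm:density}
For every $n\ge2$ and $\varepsilon>0$, there are a distribution with decreasing hazard rate and $f(0)\,\ex\alpha<1+\varepsilon$, and a marginal cost $c\in(0,\ex\alpha)$, for which $n$ identical firms have at least two symmetric pure Nash equilibria.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<e^{-n-1}/(2n)$. For $\lambda\in(0,1)$, let
\[\F(x)=(1-\varepsilon\lambda)e^{-x}+\varepsilon\lambda e^{-\lambda x},\qquad\text{so that}\qquad P(x)=(1-\varepsilon\lambda)e^{-x}+\varepsilon e^{-\lambda x}.\]
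The hazard rate is an average of $1$ and $\lambda$ with increasing weight on $\lambda$, so it decreases. Also $f(0)<1$ and $\ex\alpha<1+\varepsilon$. Since $G_n(n+1)\le\varepsilon-(1-\varepsilon\lambda)e^{-n-1}/n<0$, we have $\tau_n<n+1$.

A symmetric equilibrium exists for each $c\in(0,\ex\alpha)$ by Lemma~\ref{lem:potential}(i). If it were always unique, Lemma~\ref{lem:potential}(ii) would give $V_c(1/\lambda)\le\tau_n^n\,\ex\alpha\le2(n+1)^n$ for all such $c$. Letting $c\downarrow0$ yields $\varepsilon e^{-1}\lambda^{-n}\le2(n+1)^n$, which fails for small $\lambda$.
\end{proof}

\end{document}
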